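# FPT Constant-Factor Approximation Algorithms for Hierarchical Correlation Clustering and Tree Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Correlation Clustering asks for nested clusterings of a vertex set, one per level, that disagree as little as possible with $\langle+\rangle$ and $\langle-\rangle$ labels given on each level. It is the core of fitting ultrametrics and tree metrics to measured distances with minimum total error. All three problems have constant-factor approximations when every pair is measured. With missing pairs, the best known ratio for the first two is $O(\log n\log\log n)$, and for tree metrics every finite ratio is NP-hard.

Let $k$ be the minimum number of vertices that cover the missing pairs. Zhou, Zhang and Guo showed that a single level can be approximated within a constant factor in FPT time with parameter $k$. We show that this remains true for any number of levels. We obtain a $41.8$-approximation for Hierarchical Correlation Clustering and for ultrametrics in $2^{O(k\log k)}\cdot\mathrm{poly}$ time, and a $193$-approximation for tree metrics in $2^{O(k^2\log k)}\cdot\mathrm{poly}$ time.

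**Keywords:** Hierarchical clustering · Numerical taxonomy · Missing distances · Parameterized approximation

## 1 Introduction

Correlation Clustering, introduced by Bansal, Blum and Chawla [7], takes a graph whose edges are labeled $\langle+\rangle$ (similar) or $\langle-\rangle$ (dissimilar). It asks for a partition of the vertices that contradicts as few labels as possible. Applications in taxonomy and phylogenetics call for a hierarchy of partitions. In *Hierarchical Correlation Clustering* (HCC), each of $L$ levels has its own labeling, and the $L$ partitions must be nested. Thresholding a table of distances at each of its values gives such an instance. Solving it amounts to *Ultrametric Fitting*, that is, finding an ultrametric with minimum total error. *Tree Fitting* is the same problem for arbitrary tree metrics.

For complete inputs with one level, a long line of work has led to the ratio $1.485+\varepsilon$ [9] and recently to a ratio just below $4/3$ [5]. For complete distance tables, Ailon and Charikar [2] gave $O(\log n\log\log n)$-approximations for both fitting problems. Cohen-Addad et al. [13] obtained the first constant ratios for these problems and for HCC. An et al. [4] improved the ratio for HCC to $25.7846$. If one counts the changed entries instead of the total error, fitting an ultrametric is called *Ultrametric Violation Distance*. It has a constant ratio [14], which Charikar and Gao [10] improved to $5$.

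Real tables often have missing entries, and then these guarantees are lost. With one level, there is an $O(\log n)$-approximation [11, 15], and every constant ratio is Unique-Games hard [12]. With many levels, the known ratio is $O(\log n\log\log n)$ [2, 14]. For trees it is NP-complete even to decide whether the error can be zero [16].

Bodlaender et al. [8] measured the missing information by the minimum number $k$ of vertices that cover all missing pairs. Zhou, Zhang and Guo [23] call these vertices *bad* and treat $k$ as a "distance from approximability". For one level, they gave a $76057.3$-approximation in $2^{O(k^3)}\cdot\mathrm{poly}$ time. Other patterns of missing pairs, again for one level, are studied in [18, 22]. The parameterized algorithms for repairing metrics in [6, 17] take the number of changed entries as the parameter.

**Our contributions.** We ask whether $k$ is still a distance from approximability for hierarchies and trees. This models, for example, a distance table in which a few specimens are only partly measured. The answer is yes.

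Our main tool is an extension theorem for arbitrary weights. Given any hierarchy $\mathcal Q$ on all but $k$ vertices, we compute in $2^{O(k\log k)}\cdot\mathrm{poly}$ time a hierarchy on all vertices that costs at most $16\cdot\mathrm{OPT}$ more than $\mathcal Q$. With missing pairs, this yields ratio $41.8$ for HCC and Ultrametric Fitting, and ratio $21$ for Ultrametric Violation Distance. A further reduction yields ratio $193$ for Tree Fitting. To our knowledge, these are the first FPT constant-factor approximations for these problems with parameter $k$. The case $L=1$ contains the theorem of [23], with a smaller ratio and running time.

There are three obstacles.

- The algorithm of [23] first guesses how an optimal solution partitions the bad vertices. In a hierarchy this includes $k-1$ merge levels, and trying $L^{k-1}$ choices is not FPT. We guess only the shape of the hierarchy on the bad vertices and read the merge levels off a linear program (LP).
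- A pair separated on one level stays separated on all lower levels, so rounding errors accumulate. With general weights, the standard LP has an unbounded integrality gap already for one bad vertex (Section 3.4). We add constraints that bound the variation across levels.
- The known reduction from trees to ultrametrics [1, 13] needs the distances from a root to all vertices, and these may be missing. We find them coarsely by enumeration and eliminate the remaining uncertainty with an identity on triples.

Our rounding borrows shared random thresholds from Kleinberg and Tardos [21]. Its rule of continuing with probability equal to a ratio of weights comes from the shrinking dartboard algorithm [19].

## 2 Preliminaries

Let $V$ be a set of $n$ vertices. We write $[i]=\{1,\dots,i\}$ and $a^+=\max\{a,0\}$. By poly we mean a polynomial in the input length whose degree does not depend on $k$.

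A *hierarchy* is a sequence $\mathcal C=(\mathcal C_1,\dots,\mathcal C_L)$ of partitions of $V$, each refining the next. We set $\mathcal C_{L+1}=\{V\}$. A *weighted instance* gives weights $w_t^+(u,v),w_t^-(u,v)\ge0$ for each level $t\in[L]$ and each pair $u,v$. We pay $w_t^+(u,v)$ if $\mathcal C_t$ separates $u$ and $v$ (a positive mistake), and $w_t^-(u,v)$ otherwise (a negative mistake). The total is $m(\mathcal C)$. For a hierarchy on a subset of $V$, only pairs inside the subset count.

HCC is the case in which level $t$ has a weight $\delta_t$ and each pair has weights $(\delta_t,0)$, $(0,\delta_t)$ or $(0,0)$ on that level. In the last case the pair is *missing*.

In the fitting problems, we are given rational distances $D(u,v)\ge0$ on a set $E$ of *known* pairs, and all other pairs are missing. We set $D(v,v)=0$. The error of a fit $T$ is $\sum_{uv\in E}|T(u,v)-D(u,v)|$.

An *ultrametric* is a symmetric function $U$ on pairs of distinct vertices with $U(u,w)\le\max\{U(u,v),U(v,w)\}$. We allow negative values in intermediate steps. A *tree metric* arises by placing the vertices at points, not necessarily distinct, of a tree with nonnegative edge lengths. We regard the edges as line segments.

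In each problem, OPT is the optimal value. We use two known results.

**Fact 1 ([4]).** HCC without missing pairs has a polynomial-time $\rho$-approximation with $\rho=25.7846$.

**Fact 2 ([10]).** Ultrametric Violation Distance without missing pairs has a randomized polynomial-time algorithm with expected ratio $5$.

A minimum set $B$ of vertices covering all missing pairs can be found in $2^k\cdot\mathrm{poly}$ time by branching on the two ends of an uncovered pair. As in [23], the vertices of $B$ are *bad* and the others are *good*. By declaring further vertices bad, we may assume $k\ge2$.

## 3 An FPT Constant-Factor Approximation Algorithm for Hierarchies

In Sections 3.1 and 3.2, the weights are arbitrary, $B$ is any set of $k$ vertices, and $\mathcal Q$ is any hierarchy on $V\setminus B$.

The algorithm first builds a hierarchy on $B$ from an LP solution. Every vertex then walks down this hierarchy from its root and may stop at a random node. Vertices that stop at the same node are clustered on the lower levels according to $\mathcal Q$.

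### 3.1 Build the Hierarchy of the Bad Vertices

A *shape* is a rooted binary tree with leaf set $B$. We identify it with the laminar family $\mathcal L$ of the leaf sets of its subtrees. There are $2^{O(k\log k)}$ shapes. For $S,S'\in\mathcal L$, let $S\vee S'$ be the smallest member of $\mathcal L$ containing both.

For a fixed shape, the LP has three kinds of variables in $[0,1]$, where $t\in[L+1]$ and $S\in\mathcal L$:

- $x_t(u,v)$ indicates that $u$ and $v$ are separated on level $t$;
- $y_t(S,v)$ indicates that the cluster of $v$ on level $t$ meets $S$;
- $z_t(S)$ indicates that $S$ lies within one cluster on level $t$.

The LP minimizes
$$\sum_{t\in[L]}\sum_{uv}\Big(w_t^+(u,v)\,x_t(u,v)+w_t^-(u,v)\,(1-x_t(u,v))\Big)$$
subject to
$$z_t(\{b\})=z_{L+1}(B)=y_{L+1}(B,v)=1,\qquad y_t(S,b)=1\ \text{ for } b\in S,\tag{1}$$
$$z_t(S)\le z_{t+1}(S),\qquad y_t(S,v)\le y_{t+1}(S',v)\ \text{ for } S\subseteq S',\tag{2}$$
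$$y_t(S,v)+y_t(S',v)\le1+z_t(S\vee S')\ \text{ for } S\cap S'=\emptyset,\tag{3}$$
$$y_t(S,u)+y_t(S,v)+z_t(S)+x_t(u,v)\le3,\tag{4}$$
and the following variation constraints. For every pair $u,v$, every $t\in[L]$ and every chain $S_t\subseteq\dots\subseteq S_{L+1}=B$ in $\mathcal L$, put $g_j=y_j(S_j,u)-y_j(S_j,v)$ and require
$$|g_t|+\sum_{j=t}^{L}|g_{j+1}-g_j|\le2x_t(u,v).\tag{5}$$

**Lemma 1.** *The LP can be solved in polynomial time. For some shape, its value is at most $\mathrm{OPT}$.*

*Proof.* Each constraint (5) is a finite family of linear inequalities. For given $u,v,t$, a chain maximizing its left side is a longest path in an acyclic digraph on the pairs $(S,j)$. So the ellipsoid method applies.

Take an optimal hierarchy. The nonempty sets $C\cap B$, over all its clusters $C$, form a laminar family, so some shape $\mathcal L$ contains them all. Give the variables their intended $0/1$ values. Then (1), (2) and (4) are immediate.

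For (3), suppose that the cluster $C$ of $v$ meets both $S$ and $S'$. By laminarity, $C\cap B$ contains both sets, and hence it contains $S\vee S'$.

For (5), if $x_t(u,v)=0$, then every $g_j$ is zero. In any case, the sequence $0,y_t(S_t,u),\dots,y_{L+1}(S_{L+1},u)$ is nondecreasing and has total variation $1$. The same holds for $v$, so the left side of (5) is at most $2$. ∎

Fix a feasible solution. The *groups* of level $t$ are the maximal sets $S\in\mathcal L$ with $z_t(S)\ge1/2$. By (1) and (2), they partition $B$ and refine the groups of level $t+1$. Thus the pairs $(S,t)$, with $S$ a group of level $t$, are the *nodes* of a tree with root $(B,L+1)$. The *score* of a vertex $v$ at a node is
$$f_v(S,t)=4y_t(S,v)-3.$$

**Lemma 2.** *The score $f_v$ equals $1$ at the root, does not increase from a node to a child, and is positive on at most one node per level. A bad vertex has score $1$ at every node whose group contains it.*

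*Proof.* Let $S\ne S'$ be groups of level $t$. Maximality gives $z_t(S\vee S')<1/2$, so (3) gives $f_v(S,t)+f_v(S',t)<0$. The other claims follow from (1) and (2). ∎

### 3.2 Attach the Good Vertices

It is tempting to stop each vertex when its score drops below one common random threshold. But two scores may differ by a tiny constant and decrease slowly over many levels. Almost every threshold then separates the two vertices. We therefore draw a new threshold on every level.

**Algorithm `extend`**: adding the bad vertices to a hierarchy

Input: a weighted instance, a set $B$, and a hierarchy $\mathcal Q$ on $V\setminus B$.

Output: a hierarchy on $V$.

1. Solve the LP for every shape and keep a solution of minimum value. Compute its nodes and scores.
2. Place all vertices at the root. For $t=L,\dots,1$, draw $\theta_t\in[0,1]$ uniformly and independently. A vertex $v$ at a node $p$ of level $t+1$ moves to a child $q$ of $p$ if
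$$f_v(q)>0\quad\text{and}\quad\theta_t\le\big(f_v(q)/f_v(p)\big)^2.$$
If no child qualifies, $v$ stops at $p$ for good.
3. Put two vertices in the same cluster of $\mathcal C_t$ if
   - (a) they visit the same node of level $t$, or
   - (b) they stop at the same node of a level above $t$ and share a cluster of $\mathcal Q_t$.
4. Return $\mathcal C$.

By Lemma 2, at most one child qualifies in Step 2, and bad vertices reach level $1$. So Step 3 is well defined, and its partitions are nested.

We say that $u$ and $v$ *split on level $t$* if they visit the same node of level $t+1$ and some node of level $t$ is visited by exactly one of them. The next lemma shows that splitting probabilities do not accumulate over the levels.

**Lemma 3.** *The probability that $u$ and $v$ split on some level $t'\ge t$ is at most $16x_t(u,v)$.*

*Proof.* By Lemma 2, the nodes of level at least $t$ at which both scores are positive form a path $q_0,\dots,q_s$ from the root. On these levels, no other node can be visited by both vertices.

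Extend the path to a path $q_0,\dots,q_\ell$ that ends on level $t$. The extension is arbitrary, with one exception. If $s<\ell$ and at least one of $u,v$ can move on from $q_s$, let $q_{s+1}$ be the target of the one that moves with larger probability.

Put $a_i=f_u(q_i)$, $a_i'=f_v(q_i)$, $\Delta_i=a_i-a_i'$ and $M_i=\max\{a_i,a_i'\}$, and let
$$W_i=|\Delta_\ell|+\sum_{j=i}^{\ell-1}|\Delta_{j+1}-\Delta_j|.$$
Then $W_i\ge|\Delta_j|$ for all $j\ge i$, and $W_0\le8x_t(u,v)$ by (5). For $i\le s$, let $P_i$ be the probability of the event in the lemma, given that both vertices visit $q_i$. We prove by downward induction that
$$M_iP_i\le2W_i.$$
Since $M_0=1$, this gives the lemma.

*Base case $i=s$.* If $s=\ell$ or neither vertex can move on, then $P_s=0$. Otherwise, say that $u$ moves with the larger probability, and let $\alpha=a_{s+1}/a_s\in(0,1]$. The threshold is shared, so $v$ moves only if $u$ does. Hence $P_s\le\alpha^2\le\alpha$. Since $a_{s+1}'\le0$,
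$$M_sP_s\le(a_s+|\Delta_s|)\alpha\le a_{s+1}+|\Delta_s|\le\Delta_{s+1}+|\Delta_s|\le2W_s.$$

*Inductive step $i<s$.* Let $\alpha=a_{i+1}/a_i$ and $\beta=a_{i+1}'/a_i'$. By symmetry, assume $0<\beta\le\alpha\le1$. Then
$$P_i=\alpha^2-\beta^2+\beta^2P_{i+1}\qquad\text{and}\qquad\beta M_i\le M_{i+1}.$$
By the induction hypothesis,
$$M_iP_i\le2M_i(\alpha-\beta)+2\beta W_{i+1}.$$
We have $a_i(\alpha-\beta)=\Delta_{i+1}-\beta\Delta_i$ and $a_i'(\alpha-\beta)=\Delta_{i+1}-\alpha\Delta_i$. So for some $\gamma\in\{\alpha,\beta\}$,
$$M_i(\alpha-\beta)=\gamma(\Delta_{i+1}-\Delta_i)+(1-\gamma)\Delta_{i+1}\le|\Delta_{i+1}-\Delta_i|+(1-\beta)W_{i+1}.$$
The last two displays give $M_iP_i\le2|\Delta_{i+1}-\Delta_i|+2W_{i+1}=2W_i$. ∎

**Lemma 4.** *The probability that $u$ and $v$ visit the same node of level $t$ is at most $2(1-x_t(u,v))$.*

*Proof.* At most one node $q=(S,t)$ has both scores positive. If there is none, the probability is zero. Otherwise, the moving probabilities telescope, so $u$ visits $q$ with probability $f_u(q)^2\le f_u(q)$, and likewise for $v$. Both visit $q$ with probability at most
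$$\tfrac12\big(f_u(q)+f_v(q)\big)=2\big(y_t(S,u)+y_t(S,v)\big)-3.$$
By (4) and $z_t(S)\ge1/2$, this is at most $2-2x_t(u,v)$. ∎

Together, the lemmas give the extension theorem.

**Theorem 1.** *Given a weighted instance, a set $B$ of $k$ vertices and a hierarchy $\mathcal Q$ on $V\setminus B$, one can deterministically compute in $2^{O(k\log k)}\cdot\mathrm{poly}$ time a hierarchy $\mathcal C$ on $V$ with*
$$m(\mathcal C)\le m(\mathcal Q)+16\cdot\mathrm{OPT}.$$

*Proof.* Run `extend`. For a pair $u,v$ and a level $t$, exactly one of three cases occurs.

1. The vertices split on some level $t'\ge t$. Then $\mathcal C_t$ separates them, and we pay $w_t^+(u,v)$.
2. They visit the same node of level $t$. Then we pay $w_t^-(u,v)$.
3. They stop at the same node of a level above $t$. Then both are good, and we pay what $\mathcal Q_t$ pays for them.

The third case contributes at most $m(\mathcal Q)$ in total. By Lemmas 3 and 4, the first two contribute at most $16$ times the LP value in expectation. By Lemma 1, this value is at most $\mathrm{OPT}$.

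To derandomize, note that only the position of $\theta_t$ among at most $n$ fixed numbers matters. Given $\theta_L,\dots,\theta_t$, the conditional expected cost can be computed pair by pair in polynomial time. So the method of conditional expectations applies. ∎

### 3.3 Fit Ultrametrics

A *loss* is a function $c:\mathbb R\to\mathbb R_{\ge0}$ that is monotone, or first nonincreasing and then nondecreasing. Consider an objective $\Phi(U)$ that is a sum of terms $c(U(u,v))$, each with its own loss. A pair may have several terms. Let $\Phi^g$ be the sum of the terms on pairs of good vertices, and let $H=\{h_1<\dots<h_{L+1}\}$.

**Lemma 5.** *Given an $H$-valued ultrametric $Q$ on the good vertices, one can compute in $2^{O(k\log k)}\cdot\mathrm{poly}$ time an $H$-valued ultrametric $U$ on $V$ with*
$$\Phi(U)\le\Phi^g(Q)+16\,\Phi(U')$$
*for every $H$-valued ultrametric $U'$. If all losses are continuous and piecewise linear with breakpoints in $H$, then $\Phi$ and $\Phi^g$ have $H$-valued minimizers among all ultrametrics.*

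*Proof.* An $H$-valued ultrametric $U$ corresponds to the hierarchy in which $u$ and $v$ share a cluster on level $t$ exactly when $U(u,v)\le h_t$. For each term, add $(c(h_{t+1})-c(h_t))^+$ to $w_t^+(u,v)$ and $(c(h_t)-c(h_{t+1}))^+$ to $w_t^-(u,v)$. The mistakes due to this term cost exactly $c(U(u,v))-\min_Hc$. So $\Phi$ equals the cost of the hierarchy plus a nonnegative constant, and so does $\Phi^g$. Theorem 1 gives the first claim.

For the second claim, note that applying a nondecreasing map to the values of an ultrametric gives an ultrametric. Clamping the values to $[h_1,h_{L+1}]$ increases no loss, because the losses are linear and nonnegative on the two outer rays. Next, draw one uniform $\theta\in[0,1]$. Round each value in $(h_t,h_{t+1})$ down if it is below $h_t+\theta(h_{t+1}-h_t)$, and up otherwise. This preserves every term in expectation. ∎

For the loss $|h-a|$ with $a\in H$, the construction gives weight $h_{t+1}-h_t$ to exactly one sign on level $t$. If every pair of good vertices has one such term, these pairs form an HCC instance without missing pairs, and Fact 1 applies.

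**Corollary 1.** *Suppose that $k$ vertices cover the missing pairs. In $2^{O(k\log k)}\cdot\mathrm{poly}$ time, HCC and Ultrametric Fitting can be approximated within $41.8$, and Ultrametric Violation Distance within expected ratio $21$.*

*Proof.* The optimum on the good vertices is at most $\mathrm{OPT}$. For HCC, combine Fact 1 with Theorem 1. For Ultrametric Fitting, let $H$ be the set of known distances and combine Fact 1 with Lemma 5.

For Ultrametric Violation Distance, use Fact 2 and the loss that is $0$ at $D(u,v)$ and $1$ elsewhere. A nondecreasing map onto $H$ that fixes $H$ creates no new violation, so values in $H$ again suffice. ∎

The same bounds hold when deleting $B$ leaves disjoint complete instances with all pairs between them missing. One computes $\mathcal Q$ on each of them separately.

### 3.4 Compare with the Standard Relaxation

The standard LP of [2, 4, 13] has the same objective as ours. It requires only that $x_1\ge\dots\ge x_L$ be $[0,1]$-valued pseudometrics. We show that Theorem 1 fails with this LP value in place of $\mathrm{OPT}$, whatever the constant. The use of Ramsey's theorem is modeled on lower bounds for privately learning thresholds [3].

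**Proposition 1.** *For every integer $s\ge2$, there is a weighted instance with one bad vertex and no $\langle-\rangle$ edges between good vertices on which the standard LP has integrality gap at least $s/2$.*

*Proof.* Let $L$ be large. The good vertices are the $s$-subsets of $\{2,\dots,L\}$. Join each such set $A$ to the bad vertex $b$ by a $\langle-\rangle$ edge on level $\min A-1$ and a $\langle+\rangle$ edge on level $\max A$, both of weight $1$. Call two sets *interleaved* if they are disjoint and their elements alternate. Join interleaved pairs by $\langle+\rangle$ edges on level $1$, with weights given by a probability distribution $\mu$ to be chosen.

Let $F_A(j)=|A\cap[j]|/s$ and $F_b(j)=1$. The solution $x_t(u,v)=\max_{j\ge t}|F_u(j)-F_v(j)|$ is feasible and has value $1/s$.

A hierarchy of cost below $1/2$ first joins each $A$ with $b$ on a level $\tau(A)\in[\min A,\max A]$. It also has $\tau(A)=\tau(A')$ on pairs of total weight above $1/2$. Suppose that such a hierarchy exists for every $\mu$. By the minimax theorem, there is a random map $\tau$, always with $\tau(A)\in[\min A,\max A]$, such that $\Pr[\tau(A)=\tau(A')]\ge1/2$ for all interleaved pairs.

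By Ramsey's theorem, we may pass to an arbitrarily large set of levels on which this probability, for disjoint $A$ and $A'$, is determined up to $\pm\xi$ by the order pattern of their elements. Consider two patterns, with values $p$ and $p'$, that differ by swapping an element of $A$ with an adjacent element of $A'$. Fix the other elements, and let these two range over the same $N$ levels. This gives sets $A_i,A_j'$ for $i,j\in[N]$.

Hilbert's inequality states that $|\sum_{i\ne j}a_ia_j'/(j-i)|\le\pi\|a\|_2\|a'\|_2$. Apply it to the indicator vectors of each value of $\tau$ and sum using Cauchy–Schwarz:
$$\Big|\sum_{i\ne j}\frac{\mathbf 1[\tau(A_i)=\tau(A_j')]}{j-i}\Big|\le\pi N.$$
Since $\sum_{i<j}1/(j-i)=\Omega(N\log N)$, taking expectations gives $|p-p'|\le2\xi+O(1/\log N)$.

At most $s^2$ swaps lead from an interleaved pattern to the pattern $\max A<\min A'$, whose probability is $0$. For small $\xi$ and large $N$, this is a contradiction. ∎

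## 4 An FPT Constant-Factor Approximation Algorithm for Tree Fitting

Fix a small absolute constant $\varepsilon>0$. If $n\le k/\varepsilon$, we solve the problem exactly in $2^{O(k\log k)}\cdot\mathrm{poly}$ time: enumerate all binary trees with leaf set $V$, and optimize the edge lengths of each by an LP. From now on, $n>k/\varepsilon$.

We use the classical correspondence between rooted trees and ultrametrics, as in [1, 13]. Let $T$ be a tree metric with root $r$ and depths $d_v=T(r,v)$. Then $T(u,v)-d_u-d_v$ is an ultrametric, since it equals $-2$ times the depth of the lowest common ancestor of $u$ and $v$.

Conversely, every ultrametric $U$ and every $d\in\mathbb R^V$ define a tree metric by
$$T_{U,d}(u,v)=\max\{U(u,v)+d_u+d_v,\ |d_u-d_v|\}\qquad(u\ne v).\tag{6}$$
To see this, put a root at a sufficiently negative depth and take one descending ray per vertex, such that the rays of $u$ and $v$ part at depth $-U(u,v)/2$. Place $v$ on its ray at depth $d_v$.

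### 4.1 Estimate the Depths of the Bad Vertices

For a good vertex $r$, call a tree metric $T$ *$r$-exact* if $T(r,v)=D(r,v)$ for all good $v$. The next lemma is the averaging argument of [13], restricted to good vertices.

**Lemma 6.** *For some good $r$, there is an $r$-exact tree metric with error at most $(3+O(\varepsilon))\,\mathrm{OPT}$.*

*Proof.* Let $T$ be optimal. Some good $r$ satisfies
$$\sum_{v\text{ good}}|T(r,v)-D(r,v)|\le\frac{2\,\mathrm{OPT}}{n-k}.$$
Move each good $v$ by $|T(r,v)-D(r,v)|$, toward $r$ or along a new pendant edge, so that its depth becomes $D(r,v)$. Each move affects fewer than $n$ pairs. The error therefore grows by at most $2\,\mathrm{OPT}/(1-\varepsilon)$. ∎

Fix such an $r$, and let $\Lambda$ be the minimum error of an $r$-exact tree metric. It is the value of an LP of polynomial size. Hence, among zero and polynomially many powers of two, some $\lambda$ satisfies $\Lambda\le\lambda\le2\Lambda$. Put $\eta=\varepsilon^2\lambda/k^2$. For $b\in B$, let $O_b$ be the set of good vertices whose distance to $b$ is known.

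The data need not determine the depth of a bad vertex even approximately, because its branch may slide without changing any known distance. We slide the branches to an extreme position, which can be enumerated.

**Lemma 7.** *Given $r$ and $\lambda$, one can compute a list of vectors in $\mathbb Q^B$ in $2^{O(k^2\log k)}\cdot\mathrm{poly}$ time with the following property. For some listed $\tilde d$ and some $r$-exact tree metric $T^*$ of error $\Lambda$, we have $|\tilde d_b-T^*(r,b)|\le\eta$ for all $b\in B$.*

*Proof.* Let $T$ be $r$-exact with error $\Lambda$. For each $b$ with $O_b\ne\emptyset$, let $c_b$ be the point closest to $b$ in the subtree spanned by $O_b$. Let $X$ consist of $r$ and these points. The *key distances* are the distances within $X$, the distances $T(b,c_b)$, and the distances $T(b,b')$ for known pairs of bad vertices.

*Estimating the key distances.* For every point $p$ of the tree,
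$$T(b,c_b)=\tfrac12\min_{u,v\in O_b}\big(T(b,u)+T(b,v)-T(u,v)\big),$$
$$T(p,c_b)=T(b,c_b)+\max_{v\in O_b}\big(T(p,v)-T(b,v)\big).$$
The first formula minimizes the distance from $b$ to a path with both ends in $O_b$. The second holds because $T(b,v)=T(b,c_b)+T(c_b,v)$ for all $v\in O_b$, and $c_b$ lies on the path from $p$ to some $v\in O_b$.

Apply the second formula first with $p$ good and then with $p=c_{b'}$. This expresses every key distance through values of $T$ on known pairs. Each such value is within $\lambda$ of $D$. Substituting $D$ for $T$ thus estimates every key distance within $6\lambda$.

*Moving to an extreme position.* Let $Y$ be the subtree spanned by $X\cup B$. Take these points and the branching points as its nodes. Then $Y$ has at most $4k$ edges, all of positive length. The vector $\ell$ of edge lengths satisfies $M\ell=\kappa$, where $\kappa$ lists the key distances and $M$ is a $0/1$ matrix. Replace $\ell$ by a basic feasible solution $\ell'$ of $M\ell'=\kappa$, $\ell'\ge0$, and call the resulting tree $Y'$.

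The distances within $X$ are unchanged, so $X$ spans isometric subtrees $K$ in $Y'$ and in $T$. Let $T^g\supseteq K$ be the subtree of $T$ spanned by the good vertices. Glue $Y'$ to $T^g$ along $K$, and call the result $T^*$. It agrees with $T$ on pairs of good vertices and on known pairs of bad vertices.

It remains to compare $T^*(b,v)$ with $T(b,v)$ for $v\in O_b$. Suppose that the paths from $c_b$ to $b$ and to $v$ leave $c_b$ in the same direction in $T^*$. Their common initial segment lies in $Y'\cap T^g=K$. So the first edge $e$ with $\ell'(e)>0$ on the path from $c_b$ to $b$ also lies on the path from $c_b$ to some $p\in X$.

Then $p$ and $v$ lie in the same direction from $c_b$ in $T^g$, and hence in $T$. Also $p$ and $b$ lie in the same direction from $c_b$ in $T$, since both paths contain $e$. So $b$ and $v$ lie in the same direction from $c_b$ in $T$, which contradicts the choice of $c_b$. Therefore
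$$T^*(b,v)=T(b,c_b)+T(c_b,v)=T(b,v),$$
and $T^*$ is $r$-exact with error $\Lambda$.

*Enumerating.* The nonzero entries of $\ell'$ are $M_{IJ}^{-1}\kappa_I$ for a nonsingular submatrix $M_{IJ}$ of order at most $4k$. By Cramer's rule, the entries of its inverse have absolute value at most $(4k)!$. There are $2^{O(k\log k)}$ choices of the labeled tree $Y$ and of the sets $I,J$. For the correct choice, substituting the estimates for $\kappa$ gives every depth $T^*(r,b)$ within $2^{O(k\log k)}\lambda$.

For each choice, list all points of a grid of step $\eta$ in the box of this radius around the estimated depth vector. If $\lambda=0$, the estimates are exact and no grid is needed. The list has $2^{O(k^2\log k)}$ vectors. ∎

### 4.2 Deal with the Bad Vertices of High Degree

Fix a listed vector $\tilde d$, and set $\tilde d_v=D(r,v)$ for good $v$. For a known pair and an ultrametric $U$, define the *target* and the *residual*
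$$A_{uv}=D(u,v)-\tilde d_u-\tilde d_v,\qquad R_{uv}=A_{uv}-U(u,v).$$

Call a bad vertex $b$ *heavy* if $|O_b|\ge k/\varepsilon$. Partition $E$ into three sets:

- $E_1$, the pairs of good vertices;
- $E_2$, the pairs of a heavy vertex and a good vertex;
- $E_3$, the remaining pairs.

We have $|E_3|\le2k^2/\varepsilon$, so $\eta|E_3|=O(\varepsilon)\Lambda$. Precision $\eta$ is thus sufficient on $E_3$. It is not sufficient on $E_2$, and a fine enough grid would have $n^{\Omega(k)}$ points.

Instead, we correct the depth of a heavy vertex $b$ after computing $U$. This works if the residuals $R_{bv}$, $v\in O_b$, are close to each other. Their differences involve two values of $U$, which Lemma 5 does not allow. The next lemma separates the two values.

For distinct $u,v\in O_b$, named so that $A_{bu}\ge A_{bv}$, define
$$\psi_{buv}=\psi_{bvu}=\big|A_{bu}-A_{bv}-(A_{uv}-U(b,v))^+\big|+(A_{uv}-U(b,u))^+,$$
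and set $\psi_{bvv}=0$. The first summand is a loss in $U(b,v)$, and the second is a loss in $U(b,u)$.

**Lemma 8.** *For every ultrametric $U$ and distinct $u,v\in O_b$, the numbers $\psi_{buv}$ and $|R_{bu}-R_{bv}|$ differ by at most $2|R_{uv}|$.*

*Proof.* Let $p=U(b,u)$, $q=U(b,v)$ and $h=U(u,v)$. Their maximum is attained at least twice. Hence $p-q=(h-q)^+-(h-p)^+$, and at most one of these two terms is nonzero. Since $A_{bu}\ge A_{bv}$,
$$|R_{bu}-R_{bv}|=\big|A_{bu}-A_{bv}-(h-q)^+\big|+(h-p)^+.$$
Replacing $h$ by $A_{uv}$ changes each summand by at most $|R_{uv}|$. ∎

To account for the second argument of the maximum in (6), put
$$\chi_{bv}=\big(|\tilde d_b+R_{bv}-\tilde d_v|-D(b,v)\big)^+.$$
Our objective is
$$\Phi(U)=(1+4\varepsilon)\sum_{uv\in E_1}|R_{uv}|+\sum_{uv\in E_3}|R_{uv}|+\sum_{b\text{ heavy}}\Phi_b(U),$$
where
$$\Phi_b(U)=\frac1{|O_b|}\sum_{(u,v)\in O_b^2}\psi_{buv}+\frac k{|O_b|}\sum_{v\in O_b}|R_{bv}|+\sum_{v\in O_b}\chi_{bv}.$$
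This is a sum of polynomially many continuous piecewise linear losses, and $\Phi^g$ is its first sum. Because there are at most $k$ heavy vertices, each with $|O_b|\ge k/\varepsilon$, the errors in Lemma 8 satisfy
$$\sum_{b\text{ heavy}}\frac1{|O_b|}\sum_{(u,v)\in O_b^2,\ u\ne v}2|R_{uv}|\le4\varepsilon\sum_{uv\in E_1}|R_{uv}|.\tag{7}$$

**Algorithm `fit_tree`**: fitting a tree metric to an incomplete table

Input: distances $D$ on the known pairs, and the set $B$ of bad vertices.

Output: a tree metric on $V$.

1. If $n\le k/\varepsilon$, return an exact solution found by enumeration.
2. For each good $r$, each candidate $\lambda$ and each vector $\tilde d$ listed in Lemma 7:
   - (a) Let $H$ be the set of breakpoints of $\Phi$. Use Fact 1 to compute an $H$-valued $\rho$-approximate minimizer $Q$ of $\Phi^g$. Apply Lemma 5 to obtain $U$.
   - (b) For each heavy $b$, choose $\sigma_b\in\{R_{bv}:v\in O_b\}$ to minimize $k|\sigma_b|+\sum_{u\in O_b}|R_{bu}-\sigma_b|$. Set $\sigma_v=0$ for all other vertices.
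   - (c) Form the tree metric $T_{U,\tilde d+\sigma}$.
3. Return the tree metric with the smallest error.

We can now prove the result for trees.

**Theorem 2.** *If $k$ vertices cover the missing pairs, Algorithm `fit_tree` returns a $193$-approximation for Tree Fitting in $2^{O(k^2\log k)}\cdot\mathrm{poly}$ time.*

*Proof.* The running time follows from Lemmas 5 and 7. Consider the iteration in which $r$, $\lambda$ and $\tilde d$ are as in Lemmas 6 and 7, with the corresponding $T^*$. Let $e_{uv}=|T^*(u,v)-D(u,v)|$, and let $e_i$ be the sum of these errors over $E_i$. Thus $e_1+e_2+e_3=\Lambda$. Put $d_v^*=T^*(r,v)$ and $\sigma_v^*=d_v^*-\tilde d_v$. Then $\sigma_v^*=0$ for good $v$, and $|\sigma_b^*|\le\eta$ for bad $b$.

*Bounding $\Phi(U)$.* First evaluate all quantities at the ultrametric $U^*(u,v)=T^*(u,v)-d_u^*-d_v^*$. Its residuals satisfy $|R_{uv}-\sigma_u^*-\sigma_v^*|=e_{uv}$. For heavy $b$ and $u,v\in O_b$, this gives
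$$|R_{bu}-R_{bv}|\le e_{bu}+e_{bv},\qquad|R_{bv}|\le e_{bv}+\eta,\qquad\chi_{bv}\le2e_{bv}.$$
The last bound uses $|d_b^*-d_v^*|\le T^*(b,v)\le D(b,v)+e_{bv}$.

Sum over all heavy vertices, using Lemma 8 and (7). The three parts of $\Phi_b(U^*)$ contribute at most $2e_2+4\varepsilon e_1$, $\varepsilon e_2+k^2\eta$ and $2e_2$, respectively. Hence
$$\Phi(U^*)\le e_1+4e_2+e_3+O(\varepsilon)\Lambda.$$
Also $\Phi^g(Q)\le\rho(1+4\varepsilon)e_1$. By Lemma 5,
$$\Phi(U)\le(\rho+16)e_1+64e_2+16e_3+O(\varepsilon)\Lambda.\tag{8}$$

*Bounding the error.* Now evaluate all quantities at the computed $U$. Let $d=\tilde d+\sigma$ and $T=T_{U,d}$. By (6), the error of $T$ on a known pair is at most
$$\max\big\{|R_{uv}-\sigma_u-\sigma_v|,\ (|d_u-d_v|-D(u,v))^+\big\}.$$
For $bv\in E_2$, this is at most $|R_{bv}-\sigma_b|+\chi_{bv}$. For $uv\in E_1\cup E_3$, we use $|d_u^*-d_v^*|\le D(u,v)+e_{uv}$ to bound it by
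$$|R_{uv}|+e_{uv}+|\sigma_u|+|\sigma_v|+|\sigma_u^*|+|\sigma_v^*|.$$
A heavy vertex lies in fewer than $k$ pairs of $E_3$. So the total error of $T$ is at most
$$\sum_{uv\in E_1\cup E_3}|R_{uv}|+e_1+e_3+2\eta|E_3|+\sum_{b\text{ heavy}}\Big(k|\sigma_b|+\sum_{v\in O_b}\big(|R_{bv}-\sigma_b|+\chi_{bv}\big)\Big).$$
The minimum in Step 2(b) is at most the average over $v\in O_b$, so
$$k|\sigma_b|+\sum_{u\in O_b}|R_{bu}-\sigma_b|\le\frac k{|O_b|}\sum_{v\in O_b}|R_{bv}|+\frac1{|O_b|}\sum_{(u,v)\in O_b^2}|R_{bu}-R_{bv}|.$$
By Lemma 8 and (7), the error of $T$ is therefore at most $\Phi(U)+e_1+e_3+O(\varepsilon)\Lambda$. Since $\rho+17<64$, inequality (8) and Lemma 6 bound this by
$$(64+O(\varepsilon))\Lambda\le(192+O(\varepsilon))\,\mathrm{OPT}.$$
The hidden constants are absolute, so a sufficiently small fixed $\varepsilon$ gives ratio $193$. ∎

## 5 Conclusion

The number of vertices that cover the missing pairs is a distance from approximability for hierarchies, ultrametrics and tree metrics, however many levels there are. The algorithms for complete inputs are used as black boxes, so any improvement of Facts 1 and 2 carries over to Corollary 1.

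The best constant in Theorem 1 is open. Under the Unique Games Conjecture it is at least $2$, already for $k=L=1$. To see this, label the edges of a graph $\langle-\rangle$ and join one bad vertex to all its vertices by $\langle+\rangle$ edges. The good vertices can be clustered at no cost, and $\mathrm{OPT}$ is the vertex cover number, which is hard to approximate below $2$ [20]. It is also open whether single-exponential dependence on $k$ is possible, and whether Theorem 2 has an analogue that counts changed entries instead of total error.
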